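# Global weight optimization of frame structures: sharp optimality gaps at every relaxation order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the weight of a frame under compliance constraints is a non-convex polynomial program. Tyburec, Kočvara and Kružík bounded its optimum from below by the Lasserre hierarchy, recovered feasible designs from the relaxations, and showed that the gap between the two bounds vanishes in the limit if the set of global minimizers is convex. We determine the worst-case gap, up to constant factors, for every number $n$ of design variables and every relaxation order $r$. From any solution of the relaxation we recover a feasible design whose weight exceeds the lower bound by at most $Cn^3\overline w/r^2$, where $\overline w$ is the a priori bound on the weight. Nothing is assumed about the minimizers, and $C$ depends only on the degree of the stiffness matrix. One redundant linear constraint reduces $n^3$ to $n^2$. We construct frames showing that both estimates are sharp, and we also find the sharp ratio of the bounds at low orders.

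## 1 Introduction

The bending stiffness of a frame element grows quadratically or cubically with its cross-section area. Minimum-weight design of frames is therefore non-convex, and a local method cannot tell how far its output is from the optimum.

The moment-sum-of-squares hierarchy (Lasserre 2001; Henrion and Lasserre 2006) supplies the missing lower bounds. Tyburec et al. (2021) applied it to compliance minimization, and Tyburec, Kočvara and Kružík (2022) to weight minimization. The latter authors scale the first-order moments until they become feasible, which requires an extra condition when some elements are fixed. Their main theorem states that the resulting gap tends to zero if the global minimizers form a convex set. It gives no rate. The convexity hypothesis persists in the work on term sparsity (Handa et al. 2025) and on free vibrations (Tyburec et al. 2026a). Recent formulations also impose the known bound on the total weight as a constraint (Tyburec et al. 2026b).

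The general theory provides asymptotic rates for a fixed problem. Huang (2024) proved a polynomial rate under matrix constraints. Schlosser (2025) obtained rates for the first-order moments, which need not be feasible. For scalar Archimedean constraints, Blomenhofer et al. (2026) announced the optimal rates: $\log^4r/r^2$ in general, $r^{-2}$ for Łojasiewicz exponent one, and $r^{-4}$ under the linear independence constraint qualification. The constants in these results depend on the problem data, so they do not yield an order that suffices for all frames of a given size.

Dependence on the dimension is understood in other settings. Fang and Fawzi (2021) proved the rate $n^2/r^2$ for forms on the sphere, and Kurpisz et al. (2015) exhibited unbounded gaps at order $\Omega(\sqrt n)$ for a scheduling problem.

### 1.1 Aims and novelty

We determine how large the optimality gap can be at each finite order. Theorem 1 recovers a feasible design from every relaxed solution and bounds its weight. It needs no convexity, no constraint qualification and no condition on fixed elements. The bound is independent of the geometry, the loads, and the numbers of load cases and degrees of freedom.

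Theorem 2 shows that this bound is sharp for all values of its parameters. Hence no other recovery procedure certifies a gap that is smaller by more than a constant factor in the worst case. In particular, if $\overline w$ is within a constant factor of the optimum, a small relative gap $\varepsilon$ requires order $\Theta(n^{3/2}/\sqrt\varepsilon)$ in the hierarchy of Tyburec et al. (2022). With the weight constraint it requires order $\Theta(n/\sqrt\varepsilon)$.

Several tools are borrowed. Reweighting a relaxed solution by a square is a rounding device of Barak et al. (2014, 2017). Squared kernels appear in Fang and Fawzi (2021) and, with errors measured in a coefficient norm, in Gribling et al. (2026). One step uses Chebyshev polynomials as in the analysis of the Lanczos method (Kaniel 1966). The principle that a rounding scheme can match the worst-case gap of a relaxation is familiar from constraint satisfaction (Raghavendra 2008).

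Section 2 recalls the hierarchy. Section 3.1 states the problem, and Section 3.2 derives properties of the relaxed solutions. Sections 3.3 and 3.4 prove the upper and the lower estimate, which Section 3.5 combines. Section 4 gives two examples, and Section 5 discusses the results.

## 2 Moment-sum-of-squares hierarchy

Consider minimizing a polynomial $f$ subject to polynomial matrix inequalities $\mathbf G_j(\mathbf x)\succeq0$, some of which may be scalar. The relaxation of order $r$ minimizes $L(f)$ over linear functionals $L$ on the polynomials of degree at most $2r$ such that
$$L(1)=1,\qquad L(q^2)\ge0,\qquad L(\mathbf v^{\mathrm T}\mathbf G_j\mathbf v)\ge0. \tag{1}$$
Here $q$ is any polynomial of degree at most $r$, and $\mathbf v$ is any polynomial vector with $2\deg\mathbf v+\deg\mathbf G_j\le2r$. These conditions say that the moment and localizing matrices are positive semidefinite.

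We need three classical facts; see Szegő (1975) for the first and Borwein and Erdélyi (1995) for the others. The symbol $T_k$ denotes the Chebyshev polynomial.

**Proposition 1.** *Let $f$ be a real univariate polynomial.*

1. *(Markov–Lukács) Let $f\ge0$ on $[0,1]$. If $\deg f\le 2i$, then $f=\sigma_1+t(1-t)\sigma_2$. If $\deg f\le2i+1$, then $f=t\sigma_1+(1-t)\sigma_2$. In both cases $\sigma_1,\sigma_2$ are sums of squares, and each summand obeys the stated degree bound.*
2. *(Chebyshev) If $\deg f\le k$ and $|f|\le1$ on $[-1,1]$, then $|f(\pm z)|\le T_k(z)$ for $z\ge1$. Moreover, $T_k(z)/(z+\sqrt{z^2-1})^k\in[\frac12,1]$.*
3. *(V. Markov) If $\deg f\le k$ and $|f|\le1$ on $[0,1]$, then the coefficient of $t^i$ in $f$ has modulus at most $(2k)^{2i}/(2i)!$.*

For odd $m$, define the polynomial $g_m$ of degree $(m-1)/2$ by
$$g_m(\sin^2\theta)=\frac{\sin m\theta}{m\sin\theta}=\frac1m\sum_{|i|\le(m-1)/2}\cos 2i\theta ,$$
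and put $h_m=g_m^2$. Then
$$2m^2t\,h_m(t)=1-T_m(1-2t). \tag{2}$$
Since $\cos2i\theta\ge1-2i^2\sin^2\theta$ and $h_m\ge2g_m-1$, we have
$$1-m^2t/3\le h_m(t)\le1,\qquad m^2t\,h_m(t)\le1\qquad(0\le t\le1). \tag{3}$$

## 3 Methods

### 3.1 Optimization problem formulation

Let $a_1,\dots,a_n$, $n\ge2$, be the independent cross-section areas. As in Tyburec et al. (2022, Section 4.1), several elements may share one area. We use the weights $x_e=\rho_e\ell_ea_e$ as variables, where $\rho_e$ is the density and $\ell_e$ the total length. The problem is
$$w^*=\min_{\mathbf x\ge\mathbf 0}\ w(\mathbf x):=\sum_{e=1}^nx_e\quad\text{s.t.}\quad \mathbf G_j(\mathbf x):=\begin{pmatrix}\overline c_j&-\mathbf f_j^{\mathrm T}\\-\mathbf f_j&\mathbf K_j(\mathbf x)\end{pmatrix}\succeq0,\quad j=1,\dots,n_{\rm lc}, \tag{4}$$
with loads $\mathbf f_j$, compliance bounds $\overline c_j$ and stiffness matrices
$$\mathbf K_j(\mathbf x)=\mathbf K_{j,0}+\sum_{e=1}^n\sum_{i=1}^dx_e^i\,\mathbf K^{(i)}_{j,e},\qquad \mathbf K_{j,0},\ \mathbf K^{(i)}_{j,e}\succeq0 .$$
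Frames have $d\in\{2,3\}$, but we allow any $d\ge2$.

**Assumption 1.** Problem (4) is feasible and $w^*>0$.

Given $\overline w>0$ and $r\ge\lceil d/2\rceil$, we study two relaxations of order $r$.

- **(B)** replaces $\mathbf x\ge\mathbf 0$ by the box constraints $x_e(\overline w-x_e)\ge0$. Up to an affine change of variables, this is the relaxation of Tyburec et al. (2022). We set $\Omega=[0,\overline w]^n$ and $W=n\overline w$.
- **(S)** also includes the constraint $\overline w-w(\mathbf x)\ge0$, as in Tyburec et al. (2026b). We set $\Omega=\{\mathbf x\ge\mathbf 0:w(\mathbf x)\le\overline w\}$ and $W=\overline w$.

Thus $W$ is the largest weight in $\Omega$. All statements below cover both relaxations. If $\overline w\ge w^*$, the relaxation is feasible and its optimal value $w_r$ satisfies $w_r\le w^*$.

The letters $C$ and $c$, with or without indices, denote positive constants depending only on $d$. Those without indices may change from line to line, and $\asymp$ denotes equality up to such constants. The results are expressed through
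$$\Delta(\omega)=\min\left\{n\overline w,\ \ \frac{n\sqrt{W\omega}}{r}+\frac{nW}{r^2},\ \ \frac{n^2W}{r^2}\right\},\qquad F_K(\omega)=\omega\left(1+K\frac{\Delta(\omega)}{\omega}\right)^{1-1/d}. \tag{5}$$

### 3.2 Properties of the relaxed solutions

Let $L$ be feasible for the relaxation and put $\omega=L(w)$. Call a polynomial $q$ *admissible* if $\deg q\le r-\lceil d/2\rceil$ and $L(q^2)>0$. For such $q$ define
$$L_q(f)=\frac{L(q^2f)}{L(q^2)},\qquad \hat x_e=L_q(x_e^d)^{1/d},\qquad\Phi(q)=\sum_e\hat x_e .$$

**Proposition 2.** *For every admissible $q$, the design $\hat{\mathbf x}$ is well defined and feasible for (4). Hence $w^*\le\Phi(q)$.*

*Proof.* By Proposition 1(1) and the box constraints, $L_q(f(x_e))\ge0$ whenever $\deg f\le d$ and $f\ge0$ on $[0,\overline w]$. In particular, $\hat x_e$ is defined. For $1\le i\le d$, $b>0$ and $t\ge0$, Young's inequality gives
$$t^i\le(1-i/d)\,b^i+(i/d)\,t^db^{i-d}.$$
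Applying $L_q$ and letting $b\downarrow\hat x_e$ yields $L_q(x_e^i)\le\hat x_e^i$. Since $\mathbf K_{j,e}^{(i)}\succeq0$, it follows that $\mathbf G_j(\hat{\mathbf x})\succeq L_q(\mathbf G_j)$. The last matrix is positive semidefinite by (1), with $\mathbf v$ equal to $q$ times a constant vector. ∎

For any $b_1,\dots,b_n>0$, Hölder's inequality gives
$$\Phi(q)^d\le\Big(\sum_eb_e\Big)^{d-1}\sum_e\frac{L_q(x_e^d)}{b_e^{d-1}}. \tag{6}$$
Taking $q=1$ and $b_e=1$, and using $L(x_e^d)\le\overline w^{d-1}L(x_e)$, we obtain
$$\Phi(1)^d\le\omega\,(n\overline w)^{d-1}. \tag{7}$$
In particular, $\omega>0$.

Until Theorem 1 we scale the weights so that $W=1$. Each of $\overline wx_e$ and $\overline w(\overline w-x_e)$ is a square plus $x_e(\overline w-x_e)$. Hence, in both relaxations, $L(x_eq^2)\ge0$ and $L((1-w)q^2)\ge0$ for $\deg q\le r-1$. Thus $\omega\le1$. For $y\in\{x_1,\dots,x_n,w\}$, Proposition 1(1) gives
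$$L(f(y)q^2)\ge0\quad\text{if } f\ge0\text{ on }[0,1]\text{ and }\deg f+2\deg q<2r. \tag{8}$$
Subtracting a supporting line at $\omega$ yields Jensen's inequality: if $\deg f<2r$, then
$$L(f(w))\ge\psi(\omega)\quad\text{whenever $\psi$ is convex and Lipschitz and $f\ge\psi$ on }[0,1]. \tag{9}$$

The relaxations do not constrain products such as $x_1x_2$ to be non-negative. The next proposition nevertheless controls all mixed moments. We use multi-index notation and write $\boldsymbol\iota_e$ for the unit vectors.

**Proposition 3.** *Let $m$ be odd, let $y_e=m^2x_eh_m(w)$, and let $u$ be a polynomial. Put*
$$\Gamma_k=\sum_{|\beta|=k}\Big(\frac{k!}{\beta!}\Big)^2L(\mathbf y^{2\beta}u^2).$$
*Then $\Gamma_k\le\Gamma_{k-1}$ whenever $k\ge1$ and $(k+1)m+\deg u\le r$.*

*Proof.* The polynomials $y_e$ have degree $m$. By (3) and (8),
$$L(y_eq^2)\ge0,\qquad L\Big(\big(1-\textstyle\sum_ey_e\big)q^2\Big)\ge0\qquad\text{if } m+2\deg q<2r. \tag{10}$$
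Let $v_\beta=(|\beta|!/\beta!)\,\mathbf y^\beta u$, with $v_\beta=0$ if $\beta$ has a negative entry. For $|\beta|=k$, Pascal's rule reads $v_\beta=\sum_ey_ev_{\beta-\boldsymbol\iota_e}$. Apply the first inequality of (10) to $v_\beta-v_{\beta-\boldsymbol\iota_e}$ and the second to $v_\beta$. This gives
$$2L(v_\beta^2)=2\sum_eL(y_ev_{\beta-\boldsymbol\iota_e}v_\beta)\le\sum_eL(y_ev_{\beta-\boldsymbol\iota_e}^2)+L(v_\beta^2).$$
Summing over $\beta$ and using (10) once more, we get $\Gamma_k\le\sum_{|\alpha|=k-1}L(v_\alpha^2\sum_ey_e)\le\Gamma_{k-1}$. ∎

The choice $m=1$, $u=1$ and the Cauchy–Schwarz inequality give
$$|L(\mathbf x^\beta)|\le\beta!/|\beta|!\qquad(|\beta|\le r-1). \tag{11}$$

### 3.3 Upper bounds to program (4) by reweighting

We construct $q$ in two ways. The first is effective when the gap is large.

**Proposition 4.** *There is an admissible $q$ with*
$$\Phi(q)^d\le C\omega\left(\omega+\frac{n\sqrt\omega}r+\frac n{r^2}\right)^{d-1}.$$

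*Proof.* If $r<4d$, use (7). Otherwise let $M=\min\{\omega^{-1/2},r/(4d)\}\ge1$, and let $m$ be the largest odd integer not exceeding $M$. Then $m\ge M/3$. Write $g=g_m(w)$ and take $\mathbf y$ from Proposition 3. Since $m^2\omega\le1$, (3) and (9) give
$$L(g^{2a})\ge(2/3)^a\qquad(am\le r). \tag{12}$$

*Case 1: $M=r/(4d)$.* Take $q=g^d$. By (10) and Proposition 1(1), $L(y_e^d)\le L(y_e)$. Hence
$$\sum_eL(q^2x_e^d)=m^{-2d}\sum_eL(y_e^d)\le m^{2-2d}L(w\,h_m(w))\le m^{2-2d}\omega .$$
The claim follows from (12) and from (6) with $b_e=1$.

*Case 2: $M=\omega^{-1/2}$.* Let $J=\lfloor r/(4dm)\rfloor\ge1$. For $0\le a\le J$ put
$$v_{a,\beta}=g^{da}\,\frac{(J\mathbf y)^\beta}{\beta!},\qquad Y_a=\sum_{|\beta|\le J}L(v_{a,\beta}^2).$$
The terms with $|\beta|=k$ sum to $(J^k/k!)^2\,\Gamma_k$, where $u=g^{da}$. Proposition 3 applies for all $k\le J+d$. Therefore $Y_0\le\exp(2J)$, while $Y_a\ge(2/3)^{da}$ by (12). Consequently some $a<J$ satisfies
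$$Y_{a+1}\ge\exp(-2)(2/3)^dY_a .$$
Fix this $a$. For $1\le i\le d$ we have
$$(Jy_e)^iv_{a,\beta}=(\beta_e+1)\cdots(\beta_e+i)\,v_{a,\beta+i\boldsymbol\iota_e}.$$
It follows that
$$\sum_{|\beta|\le J}\sum_e\frac{L\big((Jy_e)^{2i}v_{a,\beta}^2\big)}{(\beta_e+d)^{2i-1}}\le\sum_{|\alpha|\le J+i}|\alpha|\,L(v_{a,\alpha}^2)\le(J+d)(1+d)Y_a .$$
The last step holds because $(J^k/k!)^2\,\Gamma_k$ is non-increasing for $J\le k\le J+d$.

The same final bound holds with $2i$ replaced by $d$. For even $d$ this is a special case. For odd $d$, use that $t^{d-1}+t^{d+1}-2t^d$ is a square, with $t=Jy_e/(\beta_e+d)$.

Now $(Jy_e)^dv_{a,\beta}^2=(Jm^2)^dx_e^d\,v_{a+1,\beta}^2$, and $L$ is non-negative on these polynomials. Since $Y_a\le CY_{a+1}$, averaging gives an admissible $q=v_{a+1,\beta}$ with $|\beta|\le J$ and
$$\sum_e\frac{L_q(x_e^d)}{(\beta_e+d)^{d-1}}\le\frac{CJ}{(Jm^2)^d}.$$
By (6) with $b_e=\beta_e+d$,
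$$\Phi(q)^d\le\frac C{m^2}\left(\frac1{m^2}+\frac{dn}{Jm^2}\right)^{d-1}.$$
Finally, $m^{-2}\le9\omega$ and $1/(Jm^2)\le24d\sqrt\omega/r$. ∎

The second construction is effective when the gap is small. For $b>0$ let
$$\varphi_b(t)=\Big(1-\frac1d\Big)b+\frac{t^d}{d\,b^{d-1}} .$$
Since $\varphi_b(t)\ge t$ for $t\ge0$, all $b_1,\dots,b_n>0$ satisfy
$$\Phi(q)\le\sum_e\varphi_{b_e}(\hat x_e)=L_q\Big(\sum_e\varphi_{b_e}(x_e)\Big). \tag{13}$$
For every integer $m\ge1$, Appendix A constructs polynomials $A_1,\dots,A_m$ of degree at most $dm$ and numbers $b(1),\dots,b(m)\in[m^{-2},1]$ such that, on $[0,1]$,
$$c_0\le Z:=\sum_pA_p^2\le1,\qquad 0\le\Psi:=\sum_pA_p^2\,(\varphi_{b(p)}-t)\le C_2m^{-2}Z. \tag{14}$$

**Proposition 5.** *There is $C_0\ge1$ such that, if $r\ge C_0n$, some admissible $q$ satisfies $\Phi(q)\le\omega+Cn^2/r^2$.*

*Proof.* Let $k=\lfloor(r-1)/4\rfloor$, and put
$$m=\Big\lfloor\frac{\eta k}{6d\sqrt n}\Big\rfloor,\qquad\varepsilon=\Big(\frac{C_1n}k\Big)^2,\qquad\zeta=\omega+\varepsilon .$$
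We will choose $C_1$ large and then $\eta\in(0,\frac12)$ small, both depending only on $d$. The constant $C_0$ is chosen last, so that $k\ge\max\{n,d,4\}$, $m\ge1$ and $\varepsilon\le1$. Until $\eta$ is fixed, the constants $C$ do not depend on it.

*Step 1: truncation.* For a polynomial with scalar, vector or matrix coefficients, let
$$\|f\|=\sum_\beta|f_\beta|\,\frac{\beta!}{|\beta|!},$$
where $|\cdot|$ is the Euclidean or spectral norm. This norm is submultiplicative, because $\binom{\alpha+\beta}{\beta}\le\binom{|\alpha+\beta|}{|\beta|}$. Let $\tilde L$ agree with $L$ on monomials of degree less than $r$ and vanish on all others. By (11), $|\tilde L(f)|\le\|f\|$.

For $I\subseteq[n]=\{1,\dots,n\}$, let $\mathbf A_I$ be the tensor product of the vectors $(A_p(x_e))_p$ over $e\in I$. Then $Z_I:=|\mathbf A_I|^2=\prod_{e\in I}Z(x_e)$. Let $\bar{\mathbf A}_I$ be the part of $\mathbf A_I$ of degree at most $k$.

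Apply Proposition 1(3) to the inner products of $(A_p)_p$ with unit vectors. The coefficient of $t^i$ in $(A_p)_p$ then has length at most $(2dm)^{2i}/(2i)!$. With $\tau=2dm\sqrt n\le\eta k/3$, the homogeneous part of $\mathbf A_I$ of degree $i$ has norm at most
$$\sum_{|\beta|=i}\frac{(2dm)^{2i}}{(2\beta)!}\,\frac{\beta!}{i!}\le\frac{(2dm)^{2i}}{i!}\sum_{|\beta|=i}\frac1{\beta!}=\Big(\frac{\tau^i}{i!}\Big)^2 .$$
Hence $\|\mathbf A_I\|\le\exp(2\tau)\le2^k$ and $\|\mathbf A_I-\bar{\mathbf A}_I\|\le\sum_{i>k}\eta^{2i}\le\eta^k$. For a scalar or diagonal matrix polynomial $H$ of degree at most $2k$, we obtain
$$\big|\tilde L(\mathbf A_I^{\mathrm T}H\mathbf A_I)-L(\bar{\mathbf A}_I^{\mathrm T}H\bar{\mathbf A}_I)\big|\le2(2\eta)^k\|H\| . \tag{15}$$

Let $f_1,f_2$ have degree at most $k$ and be bounded by $C^k$ on $[0,1]$. For $i\le k$ we have $\|w^i\|=\binom{n+i-1}{i}\le4^k$. Proposition 1(3) therefore gives $\|f_1(w)f_2(x_e)\|\le C^k$. If both polynomials are non-negative on $[0,1]$ and one is a square, then (8) and (15) give
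$$\tilde L\big(Z_I\,f_1(w)f_2(x_e)\big)\ge-\mathrm{err}. \tag{16}$$
Here $\mathrm{err}$ denotes a quantity bounded by $(C\eta)^k$. Since $n\le k$, a sum of $O(n)$ such quantities is again of this form.

*Step 2: control of the weight.* Let $s=\lfloor(k-1)/2\rfloor$ and $z=1+2(\zeta-t)$, and define the squares
$$U(t)=(2s+1)^2h_{2s+1}(t-\zeta),\qquad Q(t)=T_s(z)^2 .$$
For $t\in[0,1]$ we have $z\in[-1,5]$, so both are bounded by $C^k$ by Proposition 1(2). By (2),
$$(t-\zeta)U(t)=\tfrac12\big(1-T_{2s+1}(z)\big)\le2-Q(t). \tag{17}$$
The inequality is clear for $|z|\le1$. For $z\ge1$ it follows from $T_{2s+1}\ge T_{2s}=2T_s^2-1$.

The function $\max\{Q,1\}-1$ is convex on $[0,1]$ and does not exceed $Q$. By (9) and Proposition 1(2), for large $C_1$,
$$L(Q(w))\ge\tfrac14(1+2\sqrt\varepsilon)^{2s}-1\ge\tfrac14\exp(C_1n/2)-1\ge3c_0^{-n}.$$
Now remove the factors of $Z_{[n]}$ one at a time, using (16) with $(f_1,f_2)=(1,1-Z)$ or $(Q,Z-c_0)$. This gives
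$$\tilde L(Z_{[n]})\le1+\mathrm{err},\qquad\tilde L(Z_{[n]}Q(w))\ge3-\mathrm{err}.$$
By (16) and (17),
$$\tilde L\big(Z_{[n]}U(w)(w-\zeta)\big)\le-1+\mathrm{err}. \tag{18}$$

*Step 3: choice of $q$.* For $\mathbf p\in\{1,\dots,m\}^n$ put
$$H_{\mathbf p}=U(w)\Big[\sum_e\varphi_{b(p_e)}(x_e)-\zeta-\frac{C_2n}{m^2}\Big],\qquad H=\operatorname{diag}(H_{\mathbf p}).$$
Then
$$\mathbf A_{[n]}^{\mathrm T}H\mathbf A_{[n]}=Z_{[n]}U(w)(w-\zeta)-\sum_eZ_{[n]\setminus\{e\}}\,U(w)\,\big(C_2m^{-2}Z-\Psi\big)(x_e).$$
By (14), (16) and (18), the value of $\tilde L$ on this polynomial is at most $-1+\mathrm{err}$. Since $b(p)\ge k^{-2}$, we have $\|H\|\le C^k$. Denoting the entries of $\bar{\mathbf A}_{[n]}$ by $\bar A_{\mathbf p}$, we deduce from (15) that
$$\sum_{\mathbf p}L(\bar A_{\mathbf p}^2H_{\mathbf p})\le-1+(C\eta)^k. \tag{19}$$
Fix $\eta$ so that the right-hand side is negative, and take $\mathbf p$ with a negative term. The polynomial $q=g_{2s+1}(w-\zeta)\bar A_{\mathbf p}$ has degree at most $3k/2$ and satisfies
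$$0\le L\Big(q^2\sum_e\varphi_{b(p_e)}(x_e)\Big)<\Big(\zeta+\frac{C_2n}{m^2}\Big)L(q^2).$$
Thus $q$ is admissible, and (13) gives $\Phi(q)\le\omega+\varepsilon+C_2n/m^2\le\omega+Cn^2/r^2$. ∎

**Theorem 1.** *Let $L$ be feasible for (B) or (S), and let $\omega=L(w)$. There is an admissible $q$ whose design $\hat{\mathbf x}$ is feasible for (4) and satisfies*
$$w^*\le w(\hat{\mathbf x})\le F_C(\omega)\le\omega+C\,\frac{n^2W}{r^2}.$$

*Proof.* By homogeneity, assume $W=1$. Let $\Delta_1,\Delta_2,\Delta_3$ be the three entries of the minimum in (5). Inequality (7) gives the bound with $\Delta_1$ in place of $\Delta$. It remains to obtain it with $\min\{\Delta_2,\Delta_3\}$.

If $\omega\le C_0^2\Delta_3$, then $\omega\le C_0\Delta_2$ and $\Delta_2\le(C_0+1)\Delta_3$. Proposition 4 gives $\Phi(q)^d\le C\omega\min\{\Delta_2,\Delta_3\}^{d-1}$, which suffices.

Otherwise $\Delta_3\le\min\{\omega,\Delta_2\}$, and $r>C_0n$ because $\omega\le1$. Proposition 5 gives $\Phi(q)\le\omega(1+C\Delta_3/\omega)$. As $\Delta_3/\omega\le1$, this is at most $\omega(1+C'\Delta_3/\omega)^{1-1/d}$ with $C'=2C+C^2$. ∎

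**Remark 1.** The design can be found with a number of real arithmetic operations polynomial in the number of moments. Proposition 4 has at most $J\binom{n+J}{n}$ candidates. In Proposition 5, fix $p_1,p_2,\dots$ in turn so that the remaining part of the sum (19) stays negative. Each partial sum runs over pairs of monomials of degree at most $k$, with coefficients that factor over the coordinates.

### 3.4 Frames with weak relaxations

Let $\mu$ be a probability measure on $\Omega$ and let $L$ be integration against $\mu$. Write $\Phi_r(\mu)$ for the minimum of $\Phi(q)$ over all $q$ with $\deg q\le r$ and $L(q^2)>0$. A measure that no reweighting turns into a light design produces a frame with a weak relaxation.

**Proposition 6.** *If $0<w^*<\Phi_r(\mu)$, there is a planar Euler–Bernoulli frame problem (4) with optimal value $w^*$ whose relaxation of order $r$ admits $L$. In particular, $w_r\le\int w\,d\mu$.*

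*Proof.* Let $\mathcal Z$ be the convex hull of the vectors $(L_q(x_e^d))_e$ with $\deg q\le r$. It is compact, since $q$ may be restricted to the unit sphere of a finite-dimensional subspace of $L^2(\mu)$. The function $\sum_ez_e^{1/d}$ is concave and monotone. It is therefore at least $\Phi_r(\mu)$ on the closed convex set $\mathcal Z+\mathbb R^n_{\ge0}$.

For $\mathbf x\ge\mathbf 0$ with $w(\mathbf x)\le w^*$, the point $(x_e^d)_e$ is thus strictly separated from this set by a non-negative vector. After a small perturbation and a rescaling, we have $\boldsymbol\lambda>\mathbf 0$ with
$$\sum_e\lambda_ex_e^d<1\le\min_{\mathbf z\in\mathcal Z}\boldsymbol\lambda^{\mathrm T}\mathbf z .$$
By compactness, finitely many vectors $\boldsymbol\lambda_j$ serve all such $\mathbf x$. Put $\kappa_j(\mathbf x)=\sum_e\lambda_{j,e}x_e^d$. The least weight subject to $\kappa_j\ge1$ for all $j$ exceeds $w^*$. Multiplying all $\boldsymbol\lambda_j$ by a common factor greater than one makes it equal to $w^*$. We still have
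$$L\big((\kappa_j-1)q^2\big)\ge0\qquad(\deg q\le r). \tag{20}$$

For each $j$, build a star of $n$ members that are rigidly joined at a pinned hub and clamped at their outer ends. Member $e$ has length $4/\lambda_{j,e}$, unit Young modulus, area $a_e$ and moment of inertia $a_e^d$. Choose the densities so that $x_e=a_e$. The only degrees of freedom are the hub rotations, and the stiffness matrix is $\operatorname{diag}(\kappa_j)$. Load case $j$ is a unit moment at hub $j$, with $\overline c_j=1$, so its constraint is $\kappa_j\ge1$. Finally,
$$\mathbf v^{\mathrm T}\mathbf G_j\mathbf v=(v_0-v_j)^2+(\kappa_j-1)v_j^2+\sum_{i\ne0,j}\kappa_iv_i^2 ,$$
so (20) implies (1). ∎

The construction of suitable measures rests on an extrapolation inequality and a product argument.

**Proposition 7.** *Let $k\ge1$, $0<\sigma\le\frac14$ and $\Lambda=\exp(4+4k\sqrt\sigma)$. There is a probability measure $\nu$ on $[\sigma,1]$ with mean at most $2\sigma$ such that $|f(0)|\le\Lambda\int|f|\,d\nu$ whenever $\deg f\le k$.*

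*Proof.* Suppose that $|f(u)|\le u/\sigma$ on $[\sigma,1]$. Let $m$ be the least odd integer with $m^2\sigma\ge1$. By (3), $|fh_m|\le1$ on $[\sigma,1]$, and $h_m(0)=1$. Proposition 1(2) gives
$$|f(0)|\le\Big(\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\Big)^{k+m-1}\le\exp\big(2.2\sqrt\sigma\,(k+m-1)\big)\le\Lambda .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $[\sigma,1]$, of total variation at most $\Lambda$, with $f(0)=\int f(u)(\sigma/u)\,d\lambda$ for all $f$ of degree at most $k$. The measure $(\sigma/u)|\lambda|/\Lambda$ has mass at most $1$ and first moment at most $\sigma$. Adding the missing mass at $\sigma$ gives $\nu$. ∎

Call a set $\mathcal E$ *$(k,\gamma)$-unavoidable* for a measure $\mu_0$ if $\int_{\mathcal E}q^2d\mu_0\ge\gamma\int q^2d\mu_0$ whenever $\deg q\le k$. Here $0<\gamma\le1$.

**Proposition 8.** *Let $\mu$ be the product of $J$ copies of a compactly supported probability measure $\mu_0$. Let $f$ be a unit vector of $L^2(\mu)$ within distance $\sqrt\gamma/8$ of the polynomials of degree at most $R$, and let $k\ge128R/(\gamma J)$. Then at least $J/2$ of the blocks of variables have the following property: under $f^2\mu$, the block lies in any given $(k,\gamma)$-unavoidable set with probability at least $\gamma/4$.*

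*Proof.* All norms are those of $L^2(\mu)$. Let $q$ be the projection of $f$ onto the polynomials of degree at most $R$. Expand $q$ in products of orthonormal polynomials for $\mu_0$, graded by degree. Let $q_l$ collect the terms of degree at most $k$ in block $l$.

Each term has degree above $k$ in at most $R/k$ blocks. Hence $\sum_l\|q-q_l\|^2\le\gamma J/128$. At least $J/2$ blocks thus satisfy $\|q-q_l\|\le\sqrt\gamma/8$, and so $\|f-q_l\|\le\sqrt\gamma/4$. For such a block and an unavoidable set $\mathcal E$, Fubini's theorem gives
$$\|f1_{\mathcal E}\|\ge\sqrt\gamma\,\|q_l\|-\sqrt\gamma/4\ge\sqrt\gamma/2 .\qquad∎$$

The first family of measures matches Proposition 5.

**Proposition 9.** *For $0<\omega\le\overline w$, there is a probability measure $\mu$ on $\Omega$ with $\int w\,d\mu\le\omega$ and*
$$\Phi_r(\mu)\ge\omega+c\min\{\omega,\ n^2W/r^2\}.$$

*Proof.* Assume $\overline w=1$ and let $J=\lfloor n/2\rfloor$. Let the random vector $\boldsymbol\xi$ consist of $J$ independent pairs $(\cos^2\theta,\sin^2\theta)$, with $\theta$ uniform on $[0,\pi/2]$. If $n$ is odd, append a zero. Then $\sum_e\xi_e=J$.

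*Step 1: polynomials of low degree cannot localize $\boldsymbol\xi$.* Let $f(\boldsymbol\xi)$ be a unit vector in $L^2$ within distance $1/12$ of the polynomials of degree at most $R$. We claim that, for some $c_1\le1$,
$$\sum_e\mathbb E[f^2\xi_e^d]^{1/d}\ge J(1+\varepsilon),\qquad\varepsilon=c_1(1+R/n)^{-2}. \tag{21}$$
Put $b_e=\mathbb E[f^2\xi_e^2]^{1/2}$, which is at most $\mathbb E[f^2\xi_e^d]^{1/d}$. For $e\le2J$,
$$b_e-\mathbb E[f^2\xi_e]=\frac{\mathbb E[f^2(\xi_e-b_e)^2]}{2b_e}\ge\frac12\,\mathbb E\big[f^2(\sqrt{\xi_e}-\sqrt{b_e})^2\big]. \tag{22}$$
A polynomial $q$ of degree at most $k$ in one pair is a combination of $\cos2i\theta$ with $0\le i\le k$. Hence $q^2\le(2k+1)\mathbb E[q^2]$. The point $(\cos\theta,\sin\theta)$ lies in a given disc of radius $1/(8k+8)$ with probability at most $1/(4k+4)$. The event that it lies outside the disc is therefore $(k,\frac12)$-unavoidable.

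Apply Proposition 8 with $k=\lceil256R/J\rceil$, centring the disc of each pair at the corresponding values $\sqrt{b_e}$. At least $J/2$ pairs then contribute at least $c/(k+1)^2$ each to the sum of (22) over $e$. This proves (21).

*Step 2: a random scale.* Let $V=J$ in (B) and $V=1$ in (S), so that $W/3\le V\le W$. Put $\sigma=\omega/V\le1$. Let $\mu$ be the law of $\mathbf x=sV\boldsymbol\xi/J$, where $s\in[0,1]$ is independent of $\boldsymbol\xi$. Then $\mathbf x\in\Omega$ and $w(\mathbf x)=sV$.

If $\sigma>1/8$, take $s\equiv\sigma$. Since $\omega\ge W/24$, the assertion follows from (21) with $R=r$.

If $\sigma\le1/8$, take $\nu$ from Proposition 7 with parameters $2r$ and $2\sigma$, so that $\Lambda\le\exp(12+12r\sqrt\sigma)$. With $\varepsilon$ as in (21), put
$$R=\lceil C_3(1+r\sqrt\sigma)\rceil,\qquad\vartheta=\varepsilon/16,\qquad s_0=(1-4\vartheta)\sigma .$$
Let $s=s_0$ with probability $1-\vartheta$. Otherwise let $s=s(u):=s_0+(1-s_0)u$, with $u$ drawn from $\nu$. Then $\mathbb E[s]\le\sigma$ and $s(u)\ge2\sigma$.

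Let $\deg q\le r$ and $\int q^2d\mu=1$. Write $q(\mathbf x)=\sum_is^iq_i(\boldsymbol\xi)$, with $q_i$ homogeneous of degree $i$. For fixed $s$, let $\varrho(s)$ be the squared $L^2$ distance of this function of $\boldsymbol\xi$ from the polynomials of degree at most $R$. Only the terms with $i>R$ contribute. Thus $\varrho(s)=s^{2R}P(s)$ for a non-negative polynomial $P$ of degree at most $2r$. By Proposition 7,
$$\varrho(s_0)\le\Lambda s_0^{2R}\int P(s(u))\,d\nu\le\Lambda4^{-R}\int\varrho(s(u))\,d\nu\le\frac{\Lambda4^{-R}}\vartheta\le\frac1{288}.$$
The last step holds for large $C_3$, because $1/\vartheta\le16(1+R)^2/c_1$.

Let $\alpha$ be the mass of $\{s=s_0\}$ under $q^2\mu$. By concavity,
$$\Phi(q)\ge\alpha\Phi'+(1-\alpha)\Phi'',$$
where $\Phi'$ and $\Phi''$ are the values of $\Phi$ for $q^2\mu$ conditioned on this event and on its complement. Each is at least the corresponding mean weight, so $\Phi'\ge3\omega/4$ and $\Phi''\ge2\omega$.

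If $\alpha\le\frac12$, then $\Phi(q)\ge11\omega/8$. If $\alpha>\frac12$, the restriction of $q$ to $s=s_0$ has squared norm above $\frac12$. Then (21) applies to the normalized restriction, and
$$\Phi'\ge(1-\varepsilon/4)(1+\varepsilon)\omega\ge(1+\varepsilon/2)\omega .$$
In both cases $\Phi(q)\ge(1+3\varepsilon/8)\omega$. Finally, $\varepsilon\ge c\min\{1,n^2/(r^2\sigma)\}$ and $\omega/\sigma\ge W/3$. ∎

The second family matches (7) and Proposition 4. We begin with one block of variables.

**Proposition 10.** *Let $N,k\ge1$ and $\gamma=\exp(-12)/64$. In case (B), consider the domain $[0,1]^N$ and put $t=\min\{1,N/k^2\}$. In case (S), consider the domain $\{\mathbf x\in\mathbb R^N_{\ge0}:\sum_ex_e\le1\}$ and put $t=1/k^2$. There is a probability measure $\mu_0$ on the domain such that:*

1. *$\mu_0(\{\mathbf 0\})\ge\frac12$ and $\int\sum_ex_e\,d\mu_0\le t$;*
2. *the set $\mathcal E_I=\{\max_{e\in I}x_e\ge\gamma t\}$ is $(k,\gamma)$-unavoidable whenever $|I|\ge N/2$.*

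*Proof.* Take $\nu$ from Proposition 7 with $\sigma=t/(4N)$ in (B) and $\sigma=t/4$ in (S). Since $k\sqrt\sigma\le\frac12$, its inequality holds with $\Lambda=\exp(6)$. Draw $u$ from $\nu$ and define a random step $\mathbf x\mapsto\mathbf x'$ within the domain as follows.

- In (S), choose an index $i$ uniformly and put $\mathbf x'=\mathbf x+u(\boldsymbol\iota_i-\mathbf x)$.
- In (B), let $s=\gamma t+(1-\gamma t)u$. Draw independent $\xi_e\in\{0,1\}$ with mean $u/s$, and put $x_e'=x_e+s\xi_e(1-x_e)$.

Each step increases the expected weight by at most $t$. We claim that, for $\deg q\le k$,
$$q(\mathbf x)^2\le2\Lambda^2\,\mathbb E\big[q(\mathbf x')^2\big(1_{\mathcal E_I}(\mathbf x')+8\gamma\big)\big]. \tag{23}$$

In (S), Proposition 7 gives $q(\mathbf x)^2\le\Lambda^2\mathbb E[q(\mathbf x')^2\mid i]$ for every $i$. With probability at least $\frac12$ we have $i\in I$, and then $\mathbf x'\in\mathcal E_I$. This gives (23).

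In (B), the conditional moments $\mathbb E[(s\xi_e)^i\mid u]=s^{i-1}u$, $i\ge1$, are polynomials in $u$ of degree at most $i$ that vanish at zero. Hence $\mathbb E[q(\mathbf x')\mid u]$ is a polynomial in $u$ of degree at most $k$, with value $q(\mathbf x)$ at zero. Thus $|q(\mathbf x)|\le\Lambda\,\mathbb E|q(\mathbf x')|$.

If $\mathbf x'\notin\mathcal E_I$, then $\xi_e=0$ for all $e\in I$. Given $u$, this has probability
$$(1-u/s)^{|I|}\le\Big(1+\frac\sigma{\gamma t}\Big)^{-|I|}\le\frac{\gamma t}{|I|\sigma}\le8\gamma .$$
Splitting $\mathbb E|q(\mathbf x')|$ according to whether $\mathbf x'\in\mathcal E_I$ and applying the Cauchy–Schwarz inequality proves (23).

Start at $\mathbf 0$ and make exactly $i$ independent steps with probability $2^{-i-1}$, $i\ge0$. Let $\mu_0$ be the law of the endpoint. The expected number of steps is one, so assertion 1 holds. The law after one further step is at most $2\mu_0$. Integrating (23) against $\mu_0$ therefore gives
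$$\int q^2d\mu_0\le4\Lambda^2\int_{\mathcal E_I}q^2d\mu_0+\frac12\int q^2d\mu_0 ,$$
which implies assertion 2. ∎

**Proposition 11.** *For $0<\omega\le\min\{\overline w,n^2W/r^2\}$, there is a probability measure $\mu$ on $\Omega$ with $\int w\,d\mu\le\omega$ and $\Phi_r(\mu)^d\ge c\,\omega\,\Delta(\omega)^{d-1}$.*

*Proof.* Assume $\overline w=1$. For an integer $1\le J\le\min\{n,r\}$, take $J$ independent copies of $\mu_0$ with $N=\lfloor n/J\rfloor$ and $k=\lceil128r/(\gamma J)\rceil$. Set the unused coordinates to zero. In case (S), divide all coordinates by $J$. This defines a measure $\mu_J$ on $\Omega$.

After this scaling, the parameter $t$ lies between $ct_J$ and $t_J$, where
$$t_J=\min\{1,WJ/r^2\}.$$
In particular, $\int w\,d\mu_J\le Jt_J$.

Let $\deg q\le r$. By Propositions 8 and 10, at least $J/2$ blocks satisfy $\sum_{e\in I}L_q(x_e^d)\ge ct_J^d$ for every set $I$ containing at least half of their coordinates. Choose $I$ to index the $\lceil N/2\rceil$ smallest moments of such a block. It follows that at least $N/2$ of its coordinates have $L_q(x_e^d)\ge ct_J^d/N$. Therefore $\Phi(q)\ge cJN^{1-1/d}t_J$, that is,
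$$\Phi_r(\mu_J)^d\ge c\,(Jt_J)(nt_J)^{d-1}. \tag{24}$$

Let $J_0=r\sqrt{\omega/W}$, so that $J_0\le\min\{n,r\}$. If $J_0\ge1$, take $\mu=\mu_J$ with $J=\lfloor J_0\rfloor$. Then $t_J=WJ/r^2$, $\omega/4\le Jt_J\le\omega$ and $nt_J\ge\Delta(\omega)/4$. The assertion follows from (24).

If $J_0<1$, then $\vartheta:=\omega/t_1\le1$ and $\Delta(\omega)\le2nt_1$. Let $\mu$ be $\vartheta\mu_1$ plus a mass $1-\vartheta$ at the origin. Its mean weight is at most $\omega$, and $\vartheta\mu_1\le\mu\le2\mu_1$. Hence $\Phi_r(\mu)^d\ge(\vartheta/2)\Phi_r(\mu_1)^d$, and (24) applies again. ∎

**Theorem 2.** *Let $n\ge2$, $r\ge\lceil d/2\rceil$, $0<\omega\le\overline w$ and $0<w^*\le F_c(\omega)$. For each of (B) and (S), there is a planar frame problem with $n$ design variables and optimal weight $w^*$ whose relaxation of order $r$ has value at most $\omega$.*

*Proof.* Let $z=\Delta(\omega)/\omega$. If $z\ge1$, Proposition 11 applies and gives $\Phi_r(\mu)\ge\omega(c_2z)^{1-1/d}$, where we may assume $c_2\le1$. For $z\ge2/c_2$ this is at least $\omega(1+c_2z/2)^{1-1/d}$.

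For $z<2/c_2$ we have $\min\{\omega,n^2W/r^2\}\ge c_2\Delta(\omega)/2$. Proposition 9 then gives $\Phi_r(\mu)\ge\omega(1+cz)$.

In both cases $\int w\,d\mu\le\omega$, and $\Phi_r(\mu)>F_c(\omega)$ for small $c$. Proposition 6 completes the proof. ∎

### 3.5 Worst-case optimality gap

Let $\overline w\ge w^*$, and let $\hat w_r$ be the weight of a design obtained by Theorem 1 from an optimal solution of the relaxation. Then $w_r\le w^*\le\hat w_r$.

**Theorem 3.** *Fix $n\ge2$, $r\ge\lceil d/2\rceil$ and $0<w^*\le\overline w$, and take suprema over all problems (4) with these parameters.*

1. *Every such problem satisfies $\hat w_r-w_r\le Cn^2W/r^2$, and*
$$\sup\,(w^*-w_r)\asymp\min\{w^*,\ n^2W/r^2\}.$$
2. *Let $\overline w=w^*$. Put $\chi=n^3/r^2$ for (B) and $\chi=n^2/r^2$ for (S). Then*
$$\sup\frac{\hat w_r-w_r}{w_r}\asymp\sup\frac{w^*-w_r}{w_r}\asymp\begin{cases}\chi,&\chi\le1,\\ \chi^{(d-1)/(d+1)},&1\le\chi\le n^{1+1/d},\\(\chi/n)^{d-1},&n^{1+1/d}\le\chi\le n^2,\\ n^{d-1},&n^2\le\chi .\end{cases}$$

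*Proof.* 1. The upper estimates follow from Theorem 1 and $w_r>0$. For the lower estimate, let $D=\min\{w^*,n^2W/r^2\}$ and $\omega=w^*-c_3D$ with $c_3\le\frac12$. Proposition 9 gives $\Phi_r(\mu)\ge\omega+cD/2$, which exceeds $w^*$ for small $c_3$. Now apply Proposition 6.

2. Assume $\overline w=w^*=1$, so that
$$\Delta(\omega)=\min\{n,\ \sqrt{\chi\omega}+\chi/n,\ \chi\}.$$
For $K>0$, the function $F_K$ increases continuously from $0$, and $F_K(1)>1$. Let $\omega_K\in(0,1)$ solve $F_K(\omega)=1$.

Theorem 1 gives $w_r\ge\omega_C$. Since $F_C(\omega)/\omega$ is non-increasing, it also gives $\hat w_r/w_r\le1/\omega_C$. Theorem 2 gives a frame with $w_r\le\omega_c$. It remains to evaluate $1/\omega-1$ at $\omega=\omega_K$ for fixed $K$. At this point
$$\omega(\omega+K\Delta)^{d-1}=1,\qquad 1/\omega=(1+K\Delta/\omega)^{1-1/d}.$$

If $\chi\le1$, then $\Delta\le1$ and so $\omega\asymp1$. Hence $\Delta\asymp\chi$ and $1/\omega-1\asymp\chi$.

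If $\chi\ge1$, then $\Delta\ge\omega$, and so $1/\omega-1\asymp1/\omega\asymp\Delta^{d-1}$. The second entry of $\Delta$ is at most $2\chi$, whence $\Delta\asymp\min\{n,\max\{\sqrt{\chi\omega},\chi/n\}\}$. Substituting $\omega\asymp\Delta^{1-d}$ gives
$$\Delta\asymp\min\big\{n,\ \max\{\chi^{1/(d+1)},\chi/n\}\big\},$$
which yields the remaining three cases. ∎

**Remark 2.** Theorems 1 and 2 do not require $\overline w\ge w^*$. One may thus bisect on $\overline w$ and use, as a lower bound on $w^*$, the infimum of the values for which (S) is feasible. Setting $\omega=\overline w=W$ in (5) shows that the worst ratio of $w^*$ to this bound is
$$\big(1+\Theta(\min\{n/r,\ n^2/r^2\})\big)^{1-1/d}.$$
Bisection therefore improves the worst case for $r\ll n$, but not for $r\ge n$.

## 4 Examples

### 4.1 Star with equal members

Consider one star from Proposition 6, with the constraint $\sum_ex_e^d\ge1$. Then $w^*=1$, and the minimizers are the $n$ unit vectors. Let $\overline w=1$. Since $L(x_e)\ge L(x_e^d)$, every relaxation has value $1$. The uniform measure on the minimizers is an optimal solution at every order.

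Its first-order moments all equal $1/n$. Scaling them to feasibility gives a design of weight $n^{1-1/d}$, whatever the order. The convexity hypothesis thus cannot be dropped if designs are recovered by scaling. In contrast, reweighting by $q=x_1$ returns the minimizer $\boldsymbol\iota_1$ as soon as $r>\lceil d/2\rceil$.

### 4.2 Separately loaded members

Consider $n$ separate members, each with its own load case and the constraint $(nx_e)^d\ge1$. Again let $\overline w=w^*=1$, and let $r=\lceil d/2\rceil$. The measure with mass $n^{-d}$ at each unit vector and the remaining mass at the origin is feasible for both relaxations. Its mean weight is $n^{1-d}$.

Together with (7), this gives $w_r=n^{1-d}$, so (7) holds with equality. The recovered design $\hat x_e=1/n$ is already optimal, and the whole gap is due to the lower bound.

## 5 Results and discussion

The optimality gap of the moment hierarchy for minimum-weight frames can be made to vanish for every feasible problem, at a rate that does not depend on the mechanical data. By Theorem 3, for sufficiently small $\varepsilon$, the least order that guarantees a gap of at most $\varepsilon w^*$ on all frames is
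$$\Theta\Big(n^{3/2}\sqrt{\overline w/(\varepsilon w^*)}\Big)\ \text{ for (B)},\qquad\Theta\Big(n\sqrt{\overline w/(\varepsilon w^*)}\Big)\ \text{ for (S)}.$$
The redundant weight constraint thus saves a factor $\sqrt n$ in the worst-case order. Overestimating the optimal weight costs the square root of the overestimate.

We have not optimized the constants. The extremal frames depend on $r$, use linked cross-sections and may have many load cases. Theorem 2 is therefore compatible with faster, or finite, convergence on an individual frame, and it leaves the worst case for a single load case open. The recovery of feasible designs uses the semidefiniteness of the coefficients $\mathbf K^{(i)}_{j,e}$, so it does not cover free-vibration constraints.

## Appendix A: Construction of the univariate kernel

We prove (14) with a Jackson-type kernel. Let
$$D(\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^{2d},\qquad\theta_p=\frac{p\pi}{2m},\qquad b(p)=\sin^2\theta_p\in[m^{-2},1],\qquad p=1,\dots,m.$$
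The function $D(\theta-\theta_p)+D(\theta+\theta_p)$ is an even trigonometric polynomial in $2\theta$ of degree at most $d(m-1)$. It is therefore a polynomial $A_p$ of degree at most $d(m-1)$ in $t=\sin^2\theta$.

For $\theta\in[0,\pi/2]$ we have $|\sin(\theta+\theta_p)|\ge|\sin(\theta-\theta_p)|\ge\frac2\pi|\theta-\theta_p|$. Together with $0\le D\le1$, this gives
$$0\le A_p(t)\le C(1+m|\theta-\theta_p|)^{-2d}. \tag{25}$$
Hence $\sum_pA_p^2\le C$. Some $p$ satisfies $|\theta-\theta_p|\le\pi/(2m)$, and for this $p$ we have $A_p\ge(2/\pi)^{2d}$. Hence $\sum_pA_p^2\ge c$.

Next, $\varphi_b(t)-t=b\,\psi(\sqrt{t/b})$, where $\psi(z)=1-1/d+z^{2d}/d-z^2$ has a double zero at $z=1$. Expand $\psi$ about $1$, and use $|\sqrt t-\sqrt{b(p)}|\le|\theta-\theta_p|$ and $b(p)\ge m^{-2}$. This yields
$$0\le\varphi_{b(p)}(t)-t\le C\sum_{i=2}^{2d}|\theta-\theta_p|^i\,b(p)^{1-i/2}\le Cm^{-2}(1+m|\theta-\theta_p|)^{2d}.$$
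By (25), $\sum_pA_p^2(\varphi_{b(p)}-t)\le Cm^{-2}$. Dividing all $A_p$ by a constant depending only on $d$ gives (14). ∎
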